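\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eul}{\mathrm{e}}
\newcommand{\wmax}{w_{\max}}

\title{The Limits of Approximating Matching Funds\\ in Threshold Public Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a sponsor choose a subsidy that makes a threshold public project succeed? For \emph{pivotal participation games}, Chen, Tao and Yu (IJCAI 2021) state that both an external investment and a matching fund can be optimized up to an additive error of one endowment, and they ask about the hardness of additive approximation. We show that the two interventions behave very differently. External investment has an additive fully polynomial approximation scheme. For matching funds under their cap on the matching rate, it is NP-complete to decide whether any rate induces cooperation, and a four-agent example refutes the stated guarantee.

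We then lift the cap and determine the best approximation ratio, under the convention that indifferent agents contribute. If $\rho$ is the least rate that induces cooperation, then $1+\rho$ can be approximated within Euler's number $\eul$ in polynomial time, and every smaller constant is NP-hard. When endowments are a vanishing fraction of the threshold, it is NP-hard to tell whether the sponsor needs to pay at most an $\varepsilon$ fraction of the threshold or at least a $1-1/\eul-\varepsilon$ fraction, and $1-1/\eul$ is best possible. If ties may be broken arbitrarily, the best ratio lies between $2.5$ and $\eul$, unless $\mathrm{P}=\mathrm{NP}$. Under either convention, an additive error of $n/12$ times the largest endowment is NP-hard for $n$ agents.
\end{abstract}

\section{Introduction}

Suppose a foundation wants a town to build a library, which can open only if donations reach a threshold. The foundation can make a fixed gift, or it can promise to match donations at some rate. Each resident would rather have the others pay. How close can an efficient algorithm come to the cheapest offer under which the residents cooperate?

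Chen, Tao and Yu~\cite{CTY} formalize this question in the \emph{pivotal participation game}, where each of $n$ agents either gives her whole endowment or keeps it. For both interventions, they show that the cost is NP-hard to approximate within any factor, because it is NP-hard to decide whether the cost is zero. They also give two greedy algorithms, each with the stated cost guarantee $\max\{\mathrm{OPT},\wmax\}$, where $\wmax$ is the largest endowment. They leave the hardness of additive approximation open.

We answer their question for both interventions. For external investment, $\wmax$ can be replaced by $\varepsilon\wmax$, in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:external}). For matching funds, even the stated guarantee is out of reach. Their algorithm fails on a game with four agents (Example~\ref{ex:counter}), and under their cap on the matching rate it is NP-complete to decide whether a solution exists (Corollary~\ref{cor:cap}).

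It is natural to hope that the difficulty disappears if the sponsor may exceed the cap slightly. Our main result shows that it does not. Call $1+\rho$ the \emph{multiplier} of the rate $\rho$, allow all rates, and assume that indifferent agents contribute.
\begin{itemize}
\item It is NP-hard to distinguish games that have a solution within the cap from games in which the multiplier must exceed its cap by a factor of $\eul-\varepsilon$ (Theorem~\ref{thm:hard}). This holds even when every endowment is an $O(1/n)$ fraction of the threshold.
\item A polynomial-time algorithm always finds a solution whose multiplier is less than $\eul$ times the optimum (Theorem~\ref{thm:alg}).
\end{itemize}
The same constant governs the cost. Paying for the whole project costs the threshold $\tau$. If the best matching fund saves a fixed fraction of this amount and $\wmax/\tau\to0$, then our algorithm secures a $1/\eul-o(1)$ share of the saving, and any larger constant share is NP-hard.

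The tie-breaking convention matters only for the constants. If indifferent agents may act arbitrarily, the ratio $\eul$ is still achieved and the ratio $2.5$ is NP-hard (Proposition~\ref{prop:ties}). Under either convention, additive error $n\wmax/12$ is NP-hard (Corollary~\ref{cor:additive}). Finally, additive error $\varepsilon\wmax$ is achievable against solutions whose multiplier is at most $1-\varepsilon$ times its cap (Theorem~\ref{thm:slack}).

The constant $\eul$ has a simple source. As the rate rises, enthusiastic agents start to give unconditionally. Each arrival can make one other contributor dispensable. Once that contributor leaves, the project is too small to be worthwhile for the rest, and the rate must rise again. With $k$ contributors, this can happen about $k$ times, and each time the multiplier grows by a factor of about $1+1/k$.

\paragraph{Related works.}
Participation games with a threshold go back to Palfrey and Rosenthal~\cite{PR}. The closest work to ours is~\cite{CTY}, and we know of no later bounds for its two optimization problems. We use three ideas from that paper: encoding a number problem in a narrow equilibrium window (its Theorem~3.5), letting richer agents contribute first (its Algorithms~2 and~3), and the observation that a matching fund can destroy an equilibrium. Our two approximation schemes use the Subset Sum trimming technique of Kellerer, Mansini, Pferschy and Speranza~\cite{KMPS}; see also~\cite{BN}. Bachrach et al.~\cite{Bachrach} study external payments that stabilize weighted voting games, with the core as the solution concept. For public goods games on networks, Kempe, Yu and Vorobeychik~\cite{KYV} induce equilibria by modifying the network, and Do Dinh and Hollender~\cite{DH} prove tight hardness of computing approximate equilibria. In this paper equilibria are exact, and the subsidy is what we approximate.

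\section{Model}\label{sec:model}

We use the model of~\cite{CTY}, but write $w_i$ for endowments so that $\eul$ can denote Euler's number. A game $(\vec w,\vec m,\tau)$ has a threshold $\tau>0$ and agents $i\in[n]$ with endowments $w_i>0$ and reward levels $0<m_i<1$. All numbers are rational and given in binary. A strategy profile is the set $S$ of contributors. Let
\[
w(S)=\sum_{i\in S}w_i,\qquad \wmax=\max_i w_i,\qquad l_i=\max\{\tau,\,w_i/m_i\}.
\]
If the project has value $V(S)$, the utility of agent $i$ is
\[
U_i(S)=w_i\mathbf 1[i\notin S]+m_iV(S)\,\mathbf 1[V(S)\ge\tau].
\]
A \emph{cooperative Nash equilibrium} is a pure Nash equilibrium with $V(S)\ge\tau$. A contributor $i$ is \emph{pivotal} if $V(S\setminus\{i\})<\tau$.

An \emph{external investment} $\delta\ge0$ gives $V(S)=w(S)+\delta$ and costs $\delta$. A \emph{matching fund} with rate $\rho\ge0$ and multiplier $r=1+\rho$ gives $V(S)=r\,w(S)$. When the project succeeds, its cost is
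\begin{equation}\label{eq:cost}
(r-1)\,w(S)=(1-1/r)\,V(S)\ge(1-1/r)\,\tau .
\end{equation}
The agents in $G(r)=\{i: rm_i\ge1\}$ are the \emph{volunteers} at multiplier $r$. Assumption~4.7 of~\cite{CTY} excludes volunteers by imposing the \emph{cap}
\[
r<\bar r:=1/\max_i m_i .
\]

\begin{definition}\label{def:valid}
A solution $(S,\delta)$ is \emph{valid} if $S$ is a cooperative Nash equilibrium under external investment $\delta$. A solution $(S,r)$ is \emph{valid} if $S$ is a cooperative Nash equilibrium at multiplier $r$ and $G(r)\subseteq S$. It is \emph{admissible} if in addition $r<\bar r$.
\end{definition}

Admissible solutions are exactly the matching-fund solutions studied in~\cite{CTY}. The condition $G(r)\subseteq S$ only breaks ties: it asks an agent with $rm_i=1$ to contribute. This agrees with the description of such agents that follows Assumption~4.7 of~\cite{CTY}. When we allow arbitrary tie-breaking, we speak of cooperative Nash equilibria rather than valid solutions.

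\section{Nash Equilibria under Interventions}

By Proposition~4.1 of~\cite{CTY}, a pair $(S,\delta)$ with $w(S)+\delta\ge\tau$ is valid if and only if
\begin{equation}\label{eq:external}
l_i\le w(S)+\delta<\tau+w_i\qquad\text{for all }i\in S.
\end{equation}
Agents with $l_i\ge\tau+w_i$ are therefore irrelevant to external investment. They do matter for matching funds, as the example after Proposition~4.9 of~\cite{CTY} shows, so we keep them. The next proposition extends Proposition~4.8 of~\cite{CTY} beyond the cap.

\begin{proposition}\label{prop:NE}
Let $r\ge1$ and $r\,w(S)\ge\tau$. Then $S$ is a Nash equilibrium at multiplier $r$ if and only if $rm_i\le1$ for all $i\notin S$, and
\begin{equation}\label{eq:NE}
l_i\le r\,w(S)<\tau+rw_i\qquad\text{for all }i\in S\setminus G(r).
\end{equation}
In particular, $(S,r)$ is valid if and only if $G(r)\subseteq S$ and \eqref{eq:NE} holds.
\end{proposition}
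\begin{proof}
An agent $i\notin S$ gains $(rm_i-1)w_i$ by joining. An agent $i\in S$ who leaves gains $(1-rm_i)w_i$ if she is not pivotal, and $w_i-m_ir\,w(S)$ if she is. For a volunteer, neither of the last two quantities is positive. For any other contributor, the first is positive. She therefore has no profitable deviation exactly when she is pivotal and $w_i/m_i\le r\,w(S)$, which is \eqref{eq:NE}.
\end{proof}

\begin{remark}
Every strict cooperative Nash equilibrium is valid. Conversely, the proof shows that if $(S,r)$ is valid, then $S$ is a strict equilibrium at every slightly larger multiplier. So optimizing over valid solutions is the same as taking the infimum over strict cooperative equilibria.
\end{remark}

Theorem~4.13 of~\cite{CTY} concerns games with $\bar r\ge2$ that have an admissible solution. It states that their Algorithm~3 finds one of cost at most $\max\{\mathrm{OPT},\wmax\}$. For each target value $l_i$, that algorithm takes the agents $j$ with $l_j\le l_i$ in decreasing order of endowment, and chooses $r$ to make the value of the project equal to the target. It stops when the next agent would not be pivotal or would make $r<1$. The following example shows that the theorem is incorrect.

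\begin{example}\label{ex:counter}
Let $\tau=29$, $\vec w=(12,6,4,4)$ and $\vec m=(\frac13,\frac12,\frac12,\frac12)$. Then $\bar r=2$ and $\vec l=(36,29,29,29)$. The solution $S=\{1,3,4\}$, $r=9/5$ is admissible, since its value is $36<29+\frac95\cdot4$.

For the target $29$, the algorithm selects $\{2,3,4\}$ with $r=29/14>2$. For the target $36$, it selects $\{1,2\}$ with $r=2$. It then rejects agent $3$, because $36\ge29+\frac{36}{22}\cdot4$. Neither multiplier is below the cap, so the algorithm reports that there is no solution. The proof in~\cite{CTY} assumes that a trial rate below the optimal rate is adopted. Here the trial multiplier $36/22<9/5$ is discarded.
\end{example}

\section{Interventions}

We first improve the guarantee for external investment. We then prove the lower bound for matching funds and give an algorithm that meets it.

\subsection{External Investment}

The following lemma is a form of the trimming technique of~\cite{KMPS}. We include the short proof.

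\begin{lemma}\label{lem:trim}
Let $K\subseteq[n]$, $B>0$ and $0<\varepsilon<1$, and let $s_K=\max\{w(S):S\subseteq K,\ w(S)<B\}$. In time polynomial in the input size and $1/\varepsilon$, we can find $S\subseteq K$ with $w(S)<B$ such that either $w(S)=s_K$ or $w(S)\ge B-\varepsilon\min\{s_K,\wmax\}$.
\end{lemma}
\begin{proof}
Delete the agents with $w_i\ge B$ from $K$, and return $\emptyset$ if none remains. Let $\eta$ be $\varepsilon$ times the largest remaining endowment, so $\eta\le\varepsilon\min\{s_K,\wmax\}$. Divide $[0,\infty)$ into cells of length $\eta$. We maintain a list of subset sums with their subsets, starting from $\{0\}$. For each $i\in K$, we append a copy of the list shifted by $w_i$, and then keep only the smallest and largest entry of each cell. The list has $O(n/\varepsilon)$ entries.

The invariant is that every subset sum $y$ of the processed agents has entries $x\le y\le x'$ with $x'-x\le\eta$. Appending preserves it. For the trimming step, take $x$ and $x'$ to be the entries nearest to $y$. If they share a cell, the survivors of that cell enclose $y$. Otherwise $x$ is the largest entry of its cell and $x'$ is the smallest of its cell, so both survive.

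Return the largest entry below $B$, and apply the invariant to $y=s_K$. If $x'<B$, then $x'=s_K$. Otherwise $B-\eta\le x<B$.
\end{proof}

\begin{theorem}\label{thm:external}
Let $\delta^*$ be the minimum valid external investment. Given $0<\varepsilon<1$, we can find a valid $(S,\delta)$ with $\delta\le\max\{\delta^*,\varepsilon\wmax\}$ in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
For each $T\in\{l_1,\dots,l_n\}$ and $\theta\in\{w_1,\dots,w_n\}$ with $T<\tau+\theta$, apply Lemma~\ref{lem:trim} to $K=\{i:l_i\le T,\ w_i\ge\theta\}$ and $B=\tau+\theta$. Set $\delta=\max\{0,T-w(S)\}$. Then $T\le w(S)+\delta<B$, so $(S,\delta)$ is valid by \eqref{eq:external}. Return the cheapest among these solutions and $(\emptyset,\tau)$.

Let $(S^*,\delta^*)$ be optimal. If $S^*=\emptyset$, then $\delta^*=\tau$ and we are done. Otherwise consider $T=\max_{i\in S^*}l_i$ and $\theta=\min_{i\in S^*}w_i$. We have $S^*\subseteq K$ and $T\le w(S^*)+\delta^*<B$. If $w(S)=s_K\ge w(S^*)$, then $\delta\le\delta^*$. If not, then $\delta\le B-w(S)\le\varepsilon\wmax$.
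\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the running time cannot be made polynomial in $\log(1/\varepsilon)$. Such an algorithm would decide whether $\delta^*=0$, which is NP-hard by Theorem~3.5 of~\cite{CTY}.

\subsection{Matching Funds}

\subsubsection{Hardness of Approximation}

\begin{theorem}\label{thm:hard}
Fix rationals $R>1$ and $0<\varepsilon<1$, and consider games with $\bar r=R$ and $n\wmax\le5\tau/R$. It is NP-hard to distinguish (Yes) from (No), and it is NP-hard to distinguish (Yes) from (No$'$).
\begin{description}
\item[(Yes)] Some admissible solution has cost at most $(1-1/R+\varepsilon)\tau$.
\item[(No)] Every valid solution has multiplier at least $(\eul-\varepsilon)R$, and hence cost at least $\bigl(1-\frac1{(\eul-\varepsilon)R}\bigr)\tau$.
\item[(No$'$)] No multiplier below $(2-\varepsilon)R$ has a cooperative Nash equilibrium, however ties are broken.
\end{description}
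\end{theorem}

The game has \emph{regular agents}, who can cooperate below the cap only by solving a Subset Sum instance. It also has groups of \emph{spoilers}. Each group starts to volunteer just before an equilibrium would appear. A single spoiler is too small to be pivotal in an equilibrium with regular agents, so she cannot be recruited early.

\begin{proof}
We reduce from Subset Sum~\cite{GJ}: given positive integers $c_1,\dots,c_N$ with sum $C$ and an integer $1\le t\le C$, decide whether some $I\subseteq[N]$ has $c(I):=\sum_{i\in I}c_i=t$.

\emph{Parameters.} Let $k$ be the least integer with $k\ge\max\{N+1,\,10,\,R/(R-1),\,1+1/\varepsilon\}$ such that $a=1+1/k$ satisfies $a^{k-1}\ge\eul-\varepsilon$ and $2/a\ge2-\varepsilon$. Then $k\le N+O(1)$. Set
\[
\sigma=\frac1{6k},\quad \gamma=\frac{\sigma}{2C},\quad s=k+2\gamma t,\quad T=R(s-\gamma),\quad \Delta=\frac{T}{s+\gamma},\quad \tau=T-\Delta,\quad \kappa=\frac\tau R .
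\]
We have $\Delta/R=1-\frac{2\gamma}{s+\gamma}$ and $\kappa=k-1+(2t-1)\gamma+\frac{2\gamma}{s+\gamma}$. Since $0<\frac{2\gamma}{s+\gamma}<\gamma$, it follows that
\begin{equation}\label{eq:params}
T>Rk,\qquad R\Bigl(1-\frac1{2k}\Bigr)<\Delta<R,\qquad k-1<\kappa\le k-1+\sigma .
\end{equation}

\emph{Regular agents.} There are $k$ \emph{unit agents} with endowment $1$, and $N$ further agents with endowments $1+2\gamma c_i$. Each of them has reward level $m_i=w_i/T$, so $l_i=T$. Their endowments are integer multiples of $2\gamma$, and any $h$ of them have total endowment in $[h,h+\sigma]$. Since $\eul R(1+\sigma)<T$, none of them volunteers at a multiplier $r\le\eul R$.

\emph{Spoilers.} For (No), let $J=k-1$. For (No$'$), let $J$ be the largest integer with $a^J\le2$. In both cases $1\le J\le k-1$ and $a^J<\eul$. Let $r_j=Ra^j$. By the choice of $k$, the multiplier $r_J$ is at least $(\eul-\varepsilon)R$ in the first case and at least $(2-\varepsilon)R$ in the second. For $0\le j<J$, define
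\[
b_j=\frac{\tau}{r_j}-(k-1-j),\qquad d_j=b_j-b_{j-1},
\]
where $b_{-1}=0$. Group $j$ has total endowment $d_j$, and its members have reward level $1/r_j$. For (No), the group consists of two agents with endowment $d_j/2$ each. For (No$'$), it is a single agent.

We have $d_0=\kappa-(k-1)\in(0,\sigma]$, and $d_j=1-\frac\kappa k a^{-j}\in(0,1)$ for $j\ge1$. So the game is well defined, and it can be built in polynomial time. Group $0$ has the largest reward level, so $\bar r=R$. Also $n\wmax\le4k(1+\sigma)\le5(k-1)<5\tau/R$.

We need two facts about spoilers. The first is that
\begin{equation}\label{eq:small}
r_jw_i<\Delta\qquad\text{for every member $i$ of group $j$.}
\end{equation}
Indeed, $r_jd_j<R(a^j-1+1/k)$ for all $j$. For pairs, this gives $r_jw_i<R(\eul-0.9)/2<0.95R<\Delta$. For single agents we have $a^j\le2/a=2-\frac2{k+1}$, so
$r_jw_i<R(1-\frac2{k+1}+\frac1k)\le R(1-\frac1{2k})<\Delta$.
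The second fact is that all spoilers together cannot fund the project at a multiplier up to $r_J$:
\begin{equation}\label{eq:alone}
r_Jb_{J-1}=a\tau-r_J(k-J)\le\tau+\frac\tau k-R<\tau .
\end{equation}

\emph{Completeness.} Suppose $c(I)=t$. Let $S$ consist of the regular agents indexed by $I$ and $k-|I|$ unit agents, so $w(S)=s$. Let $r=T/s=R(1-\gamma/s)$. Then $1\le R(1-1/k)\le r<R$. The project has value $T$, and each $i\in S$ has $rw_i\ge T/s>\Delta$. By Proposition~\ref{prop:NE}, $(S,r)$ is admissible. Its cost is
\[
(1-1/r)T\le(1-1/R)\tau+R\le(1-1/R+\varepsilon)\tau .
\]

\emph{Soundness.} Let $S$ be a cooperative Nash equilibrium at a multiplier $r<r_J$, and suppose that each group is contained in $S$ or disjoint from it. We show that the Subset Sum instance is solvable. At the end we check that this covers both (No) and (No$'$).

By \eqref{eq:alone}, $S$ contains a regular agent. She is not a volunteer, so
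\begin{equation}\label{eq:level}
r\,w(S)\ge T=\tau+\Delta .
\end{equation}
If $r<r_j$, then by \eqref{eq:small} and \eqref{eq:level} a member of group $j$ would not be pivotal, so group $j$ is disjoint from $S$. If $r>r_j$, then group $j$ is contained in $S$. Thus there is an index $j\in\{-1,0,\dots,J-1\}$ such that the spoilers in $S$ are exactly groups $0,\dots,j$. Moreover $r\le r_{j+1}$, and $r\ge r_j$ if $j\ge0$. Let $h\ge1$ be the number of regular agents in $S$.

Suppose $j\ge0$. If $h\ge k-j$, then after one regular agent leaves, the value is still at least $r_j(b_j+k-1-j)=\tau$. She is not pivotal, which contradicts \eqref{eq:NE}. If $h\le k-1-j$, then
\begin{align*}
r\,w(S)&\le r_{j+1}\Bigl(\frac\tau{r_j}+\sigma\Bigr)=R\,(a\kappa+a^{j+1}\sigma)\\
&\le R\Bigl(k-\frac1k+a\sigma+\eul\sigma\Bigr)<Rk<T,
\end{align*}
which contradicts \eqref{eq:level}.

Hence $j=-1$, so $r\le R$ and $S$ contains only regular agents. By \eqref{eq:level}, $w(S)\ge s-\gamma>k>N+\sigma$, so $S$ contains a unit agent. She is pivotal, and therefore
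\begin{equation}\label{eq:upper}
T\Bigl(1-\frac1{w(S)}\Bigr)\le r\,(w(S)-1)<\tau=T\Bigl(1-\frac1{s+\gamma}\Bigr).
\end{equation}
This gives $s-\gamma\le w(S)<s+\gamma$. Both $w(S)$ and $s$ are multiples of $2\gamma$, so they are equal. Let $I$ index the members of $S$ that are not unit agents. Then $h+2\gamma c(I)=k+2\gamma t$. Both $2\gamma c(I)$ and $2\gamma t$ lie in $[0,1)$, so $c(I)=t$.

Finally, the assumption on groups is automatic for (No$'$), where groups are single agents. For (No), a valid solution contains group $j$ when $r\ge r_j$. When $r<r_j$, it is disjoint from group $j$ by the argument after \eqref{eq:level}, which did not use the assumption.
\end{proof}

The next two corollaries do not depend on how ties are broken.

\begin{corollary}\label{cor:cap}
For every rational $R>1$, deciding whether a game with $\bar r=R$ has an admissible solution is NP-complete.
\end{corollary}
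\begin{proof}
Hardness follows from Theorem~\ref{thm:hard}. If $(S,r)$ is admissible, then by \eqref{eq:NE} it stays admissible when $r$ is lowered to $\max\{1,\max_{i\in S}l_i/w(S)\}$. So $S$ is a certificate.
\end{proof}

\begin{corollary}\label{cor:additive}
Given a game that has an admissible solution, it is NP-hard to find a multiplier $r\ge1$ and a cooperative Nash equilibrium at $r$ whose cost exceeds that of the cheapest admissible solution by at most $n\wmax/12$.
\end{corollary}
\begin{proof}
By \eqref{eq:cost}, the costs in the cases (Yes) and (No$'$) differ by at least $\bigl(\frac1R-\frac1{(2-\varepsilon)R}-\varepsilon\bigr)\tau$. For small fixed $\varepsilon$, this exceeds $\frac{5\tau}{12R}\ge n\wmax/12$.
\end{proof}

\begin{remark}\label{rem:exact}
The guarantee $\max\{\mathrm{OPT},\wmax\}$ is NP-hard even when the cap is far from binding. Take $R=2$ in the construction and delete the spoilers. Then $\sum_im_i<1$ and $\bar r>k$, and the $k$ unit agents form an admissible solution with $r=T/k<3$. Every admissible solution has value at least $T$. It also has $w(S)\le s$, by \eqref{eq:upper} if it contains a unit agent, and because $N+\sigma<k$ otherwise. So $\mathrm{OPT}\ge T-s>\wmax$, and $\mathrm{OPT}=T-s$ exactly when the Subset Sum instance is solvable.
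\end{remark}

\subsubsection{An Optimal Approximation Algorithm}

Algorithm~\ref{alg:main} meets the lower bound. It examines $O(n^3)$ \emph{candidate sets}. Each consists of the volunteers at some multiplier, together with the richest agents who accept some project value $T$.

\begin{algorithm}[htb]
\caption{Matching funds without a cap}\label{alg:main}
\textbf{Input}: a game $(\vec w,\vec m,\tau)$\\
\textbf{Output}: a list of valid solutions
\begin{algorithmic}[1]
\STATE number the agents so that $w_1\ge\dots\ge w_n$
\FOR{$G\in\{\emptyset,G(1/m_1),\dots,G(1/m_n)\}$, $T\in\{l_1,\dots,l_n\}$ and $j\in\{0,\dots,n\}$}
\STATE let $S=G\cup\{i\le j: l_i\le T\}$
\STATE if $(S,r)$ is valid for some $r\ge1$, add $(S,r)$ to the list for the least such $r$
\ENDFOR
\STATE \textbf{return} the list
\end{algorithmic}
\end{algorithm}

Line~4 takes polynomial time. By Proposition~\ref{prop:NE}, the valid multipliers of a nonempty set $S$ form a finite union of left-closed intervals. Their left endpoints are among $1$, $\tau/w(S)$, and the numbers $l_i/w(S)$ and $1/m_i$, so it suffices to test these values. The least valid multiplier also minimizes the cost for $S$. The list is nonempty, because $[n]$ is a candidate and is valid for large $r$. The sponsor then picks the entry with the least multiplier or the least cost.

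\begin{theorem}\label{thm:alg}
Suppose the game has a cooperative Nash equilibrium, with ties broken arbitrarily, at some multiplier at most $R$. Then Algorithm~\ref{alg:main} lists a valid solution with multiplier less than $\eul R$. If $\eul R\,\wmax\le\tau$, this solution can be chosen to have cost at most
\[
\Bigl(1-\frac1{\eul R}\Bigr)\tau+\eul R\,\wmax .
\]
\end{theorem}
\begin{proof}
It suffices to exhibit a valid solution that satisfies the bounds and whose set is a candidate. Let $S^*$ be a cooperative Nash equilibrium at a multiplier $r_0\le R$. Call $r$ \emph{self-funding} if $r\,w(G(r))\ge\tau$. In that case $(G(r),r)$ is valid, and $G(r)$ is a candidate. Initial segments below refer to the numbering in Line~1.

\emph{A greedy set for each multiplier.} Suppose $r_0$ is not self-funding. Then $P=S^*\setminus G(r_0)$ is nonempty. Let
\[
T=\max_{i\in P}l_i,\qquad \theta=\min_{i\in P}w_i,\qquad K=\{i:l_i\le T,\ w_i\ge\theta\}.
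\]
By \eqref{eq:NE}, $T\le r_0w(S^*)<\tau+r_0\theta$, so
\begin{equation}\label{eq:theta}
0\le T-\tau<r_0\theta .
\end{equation}
For $r\ge r_0$ that is not self-funding, let $A(r)$ be the shortest initial segment of $K\setminus G(r)$ such that $S(r)=G(r)\cup A(r)$ satisfies $r\,w(S(r))\ge\tau$. It exists because $S^*\subseteq G(r)\cup K$, and it is nonempty. If $j$ is its last member, then $S(r)=G(r)\cup\{i\le j:l_i\le T\}$, so $S(r)$ is a candidate. Agent $j$ is pivotal and is the poorest member of $A(r)$, so all members of $A(r)$ are pivotal. By Proposition~\ref{prop:NE}, $(S(r),r)$ is valid whenever $r\,w(S(r))\ge T$.

Call $r\ge r_0$ \emph{bad} if it is not self-funding and $r\,w(S(r))<T$. As long as $r_h$ is bad, define
\[
r_{h+1}=\frac{T}{w(S(r_h))},\qquad\text{so that}\qquad r_h<r_{h+1}\le\frac T\tau\,r_h .
\]

\emph{Each further bad step loses an agent.} We claim that if $r_h$ and $r_{h+1}$ are both bad, then $A(r_{h+1})\subsetneq A(r_h)$. Since $G(r_h)\subseteq G(r_{h+1})$, the set $A'=A(r_h)\setminus G(r_{h+1})$ is an initial segment of $K\setminus G(r_{h+1})$. The set $G(r_{h+1})\cup A'$ contains $S(r_h)$, so its value at $r_{h+1}$ is at least $T\ge\tau$. Hence $A(r_{h+1})\subseteq A'$. If equality held, $r_{h+1}$ would not be bad. This proves the claim.

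\emph{The multiplier.} Suppose $r_0$ is bad, and let $p=|A(r_0)|$. The sets $A(r_h)$ are nonempty, so the claim shows that the first multiplier $r_H$ that is not bad has $1\le H\le p$. Put $x=T/\tau-1$ and $V=r_0w(S(r_0))$. By \eqref{eq:theta}, $V\ge pr_0\theta\ge px\tau$, and so
\begin{equation}\label{eq:V}
\max\{1,px\}\le V/\tau<1+x .
\end{equation}
Therefore
\[
\frac{r_H}{r_0}\le\frac TV\Bigl(\frac T\tau\Bigr)^{p-1}\le\frac{(1+x)^p}{\max\{1,px\}}\le\Bigl(1+\frac1p\Bigr)^p<\eul .
\]
The third inequality is immediate if $px\le1$. If $px>1$, note that \eqref{eq:V} gives $(p-1)x<1$. The function $(1+y)^p/(py)$ has logarithmic derivative $\frac{(p-1)y-1}{y(1+y)}$, so it decreases on $[1/p,x]$, and the inequality follows.

In every case we have found $r<\eul R$ such that $r$ is self-funding or $(S(r),r)$ is valid. This proves the first statement.

\emph{The cost.} If $r$ is not self-funding, then $S(r)$ has a pivotal member, so its value is below $\tau+r\wmax$. By \eqref{eq:cost}, its cost is at most $(1-1/r)\tau+(r-1)\wmax$, as required.

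If $r$ is self-funding, we use the assumption $\eul R\,\wmax\le\tau$. Let $Z=\{i:l_i=\tau\}$. Each $i\in G(r)$ has $w_i/m_i\le rw_i\le\tau$, so $\emptyset\ne G(r)\subseteq Z$. Every initial segment of $Z$ is a candidate. If $w(Z)\ge\tau$, the shortest initial segment with total at least $\tau$ is valid at multiplier $1$ and costs nothing. Otherwise let $r'=\tau/w(Z)\in(1,r]$. Then $G(r')\subseteq Z$, and the value of $Z$ at $r'$ is exactly $\tau$. So $(Z,r')$ is valid and costs $(1-1/r')\tau\le(1-1/r)\tau$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:hard} and~\ref{thm:alg} agree on the cost as well as on the multiplier. By \eqref{eq:cost}, a solution of cost at most $\tau-\tau/R$ has multiplier at most $R$. If such a solution exists, $R$ is fixed and $\wmax/\tau\to0$, then Algorithm~\ref{alg:main} pays at most $\tau-\tau/(\eul R)+o(\tau)$. By Theorem~\ref{thm:hard}, replacing $\eul$ by a smaller constant here is NP-hard for every fixed $R>1$. (Apply it with a slightly smaller $R$ and a small $\varepsilon$.) Taking $R$ close to $1$ shows that it is NP-hard to distinguish optimal cost at most $\varepsilon\tau$ from optimal cost at least $(1-1/\eul-\varepsilon)\tau$. When $\wmax/\tau\to0$, the algorithm shows that $1-1/\eul$ cannot be increased.
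\end{remark}

\subsubsection{Arbitrary Tie-Breaking}

Theorem~\ref{thm:alg} already compares against all cooperative Nash equilibria. For that benchmark, Theorem~\ref{thm:hard} gives hardness of every ratio below $2$. A variant with eight regular agents gives a larger ratio, although its endowments are not small and its good solution has $r=\bar r$.

\begin{proposition}\label{prop:ties}
With arbitrary tie-breaking, it is NP-hard to distinguish games that have a cooperative Nash equilibrium at multiplier $2$ from games that have none at any multiplier $r\le5$.
\end{proposition}
\begin{proof}
Take a Subset Sum instance with $1\le t<C$. Let $\gamma=1/(1000C)$, $a=1.14$ and $r_j=2a^j$, so $r_7>5$. Set
\[
T=2(8+\gamma t),\qquad \tau=2\bigl(7+\gamma(t+1)\bigr),\qquad \Delta=T-\tau=2(1-\gamma).
\]
There are eight regular agents with endowment $1$ and reward level $1/T$. There are $N$ \emph{small agents} with endowments $\gamma c_i$ and reward level $1/2$, whose total endowment is $b_0=0.001$. For $1\le j\le6$, let $b_j=\tau/r_j-(7-j)$, and add one spoiler with endowment $d_j=b_j-b_{j-1}$ and reward level $1/r_j$.

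Since $14<\tau\le14.002$ and $1.14\cdot14.002<16<T$, we have
\begin{equation}\label{eq:eight}
r_j(b_j+7-j)\ge\tau\quad\text{and}\quad r_{j+1}(b_j+7-j)<T\qquad(0\le j\le6).
\end{equation}
For $j\ge2$ we have $d_j=1-0.07\tau a^{-j}$, and $d_1$ falls short of this formula by between $0$ and $0.001$. So $0<d_j<1-0.98a^{-j}$ for all $j$. This gives $r_jd_j<2(a^5-0.98)<1.9<\Delta$ for $j\le5$, and $d_6<0.56$. Also $r_7b_6=a\tau-r_7<\tau$.

If $c(I)=t$, the regular agents and the small agents in $I$ give value $T<\tau+2$ at multiplier $2$. They form an equilibrium by Proposition~\ref{prop:NE}.

Conversely, let $S$ be a cooperative Nash equilibrium at $r\le5$. Since $r_7b_6<\tau$, it contains a regular agent. She is not a volunteer, so $T\le r\,w(S)<\tau+r$. Every contributor who is not a volunteer must therefore have $rw_i>\Delta$. If $r<2$, this excludes all small agents and spoilers, and then $r\,w(S)<16<T$, a contradiction. If $r=2$, it excludes all spoilers, and $8+\gamma t\le w(S)<8+\gamma(t+1)$ shows that the small agents in $S$ solve the instance.

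It remains to rule out $r>2$. In this case there is $j\in\{0,\dots,6\}$ with $r_j\le r\le r_{j+1}$ such that the volunteers in $S$ have total endowment $b_j$. The other $h\ge1$ members of $S$ all have endowment $1$, except possibly spoiler $6$, whose endowment is smaller. If $h\ge8-j$, the poorest of them is not pivotal, by the first part of \eqref{eq:eight}. If $h\le7-j$, the value is below $T$, by the second part. Both are contradictions.
\end{proof}

\subsubsection{Rates Away from the Cap}

In Theorem~\ref{thm:hard}, the good solution lies very close to the cap. Our last result shows that this is necessary. It also gives a correct replacement for Theorem~4.13 of~\cite{CTY}. By Remark~\ref{rem:exact}, the sum in its guarantee cannot be replaced by a maximum unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:slack}
Let $0<\varepsilon<1$, and suppose some valid solution with multiplier at most $(1-\varepsilon)\bar r$ has cost $c^*$. We can find an admissible solution of cost at most $c^*+\varepsilon\wmax$ in time polynomial in the input size and $1/\varepsilon$.
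\end{theorem}
\begin{proof}
For each $T\in\{l_1,\dots,l_n\}$ and $\theta\in\{w_1,\dots,w_n\}$, apply Lemma~\ref{lem:trim} with accuracy $\varepsilon/2$ to
\[
K=\{i:l_i\le T,\ w_i\ge\theta\},\qquad B=\min\Bigl\{\tau+\theta,\ \frac{\theta T}{T-\tau}\Bigr\},
\]
where the second term is infinite if $T=\tau$. If $S\ne\emptyset$, set $r=\max\{1,T/w(S)\}$. The inequality $w(S)<B$ gives $r(w(S)-\theta)<\tau$ for either value of $r$. So $(S,r)$ is admissible whenever $r<\bar r$. Return the cheapest admissible solution found.

Let $(S^*,r^*)$ be the solution in the statement, and consider $T=\max_{i\in S^*}l_i$ and $\theta=\min_{i\in S^*}w_i$. By \eqref{eq:NE}, $r^*\ge\max\{1,T/w(S^*)\}$ and $r^*(w(S^*)-\theta)<\tau$. These imply $w(S^*)<B$. The lemma then gives both $w(S)\ge(1-\varepsilon/2)w(S^*)$ and $w(S)\ge w(S^*)-\varepsilon\wmax$. By the first, $r\le r^*/(1-\varepsilon/2)<\bar r$. By the second, the cost $\max\{0,T-w(S)\}$ is at most $c^*+\varepsilon\wmax$.
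\end{proof}

\section{Discussion and Conclusion}

We have shown that the two interventions for pivotal participation games differ sharply in their approximability. External investment can be optimized to within any inverse-polynomial fraction of the largest endowment. For matching funds, feasibility under the cap is NP-complete, and even without the cap an additive error of $n\wmax/12$ is NP-hard. When indifferent agents contribute, the best polynomial-time ratio for the multiplier is exactly $\eul$, unless $\mathrm P=\mathrm{NP}$.

Two questions remain. First, we have not determined the best ratio when the sponsor may also choose how ties are broken; it lies between $2.5$ and $\eul$. Our tight construction relies on two identical spoilers acting alike. Second, one could allow a fixed gift and a matching fund together. A small gift can supply the amount by which a set of contributors misses its target, so the combination may be easier to optimize than a matching fund alone.

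\end{document}
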